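# The Price of Separate Training in Multiple-Source Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple-source adaptation (MSA), source predictors of loss $\epsilon$ are combined into one predictor for all mixtures of the sources. A generative technique derives the combination from one model per source, each trained on its own sample. A discriminative technique trains a domain classifier on the pooled samples. We determine the optimal rate of generative techniques, up to universal constants in the exponent.

Suppose that the domain classifier is a conditional Maxent model with weights of norm at most $B$ and features of norm at most $r$. To reach cross-entropy loss $(1+\kappa)\epsilon+\delta$, for small $\kappa$ and $\delta$, the best generative technique needs $(1/\delta)^{\Theta(B^2r^2/\kappa^2)}$ samples. For the squared loss the exponent is $\Theta(B^2r^2/\kappa)$. Loss $\epsilon+\delta$ requires $\exp(\delta^{-\Theta(1)})$ samples, whereas pooling needs polynomially many. The optimal exponent is attained by a histogram over random hyperplanes. For arbitrary families of binary features, we show that the exponent is governed by a combinatorial rank. We also prove that Gaussian mixtures fitted separately to each source compete with conditional Maxent, in any dimension and for arbitrary source distributions.

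## 1 Introduction

Predictors are often trained by parties that cannot share their data. Each predictor is accurate on its own domain, and a user would like one that is accurate on any mixture of the domains. Mansour, Mohri and Rostamizadeh (2008) showed that this can be achieved by weighting the predictors at each point according to the source densities. Those densities are unknown and may be impossible to estimate. Can each party still supply the necessary weights on its own? If it can, how much more data does this take than pooling?

Cortes, Mohri, Suresh and Zhang (2020) replaced the density estimates by a conditional Maxent domain classifier. They argued that this discriminative solution, DMSA, is superior to the generative one, GMSA. Their theoretical evidence compares two upper bounds, one of which is specific to kernel density estimation. It leaves open whether a better generative technique could close the gap. The question matters because DMSA pools the raw inputs, while restrictions on sharing data are a main motivation for MSA.

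**Main contributions.** We answer this question for all generative techniques at once. Our main result (Theorem 4) gives upper and lower bounds with matching exponents, up to universal constants, for well-specified conditional Maxent in the dimension-free setting of Cortes et al. The lower bound concerns the adaptation loss itself. It allows arbitrary scores, shared randomness, unlimited computation and an oracle for the parameter of the combination. The upper bound also holds for nonlinear Lipschitz domain classifiers. Thus, as far as the exponent is concerned, a generative technique gains only a constant factor from knowing that the domain classifier is linear.

We then treat domain classifiers that depend on a few features from an arbitrary binary family. The optimal rate is $m^{-\Theta(1/J)}$, where $J$ is a rank of the family (Theorem 6). The upper bound comes from a general property of maximum likelihood over mixtures. The same property gives an oracle inequality for Gaussian mixture classifiers that needs only bounded features (Theorem 5).

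**Related work.** We use the scenario of Mansour et al. (2008) and Hoffman, Mohri and Zhang (2018), as well as their fixed-point argument. Zemer, Mansour and Fine (2026) give a convex formulation of the combination step, and their experiments fit one Gaussian mixture per source. Our subject is the estimation step that precedes it.

Ng and Jordan (2001) compare particular generative and discriminative classifiers. Goldberg (2006) formalized learning with one separately trained score per class. In a framework inspired by his, Long, Servedio and Simon (2007) constructed a problem that only discriminative learning can solve. These are the closest earlier works. Here we obtain rates, and we obtain them for logistic regression with bounded weights, where the sources overlap and the model is correct.

Our hashing technique uses random hyperplanes (Charikar, 2002), and its analysis uses the linear decoder of one-bit compressed sensing (Plan and Vershynin, 2013). Charikar and Siminelakis (2017) used hashing to evaluate kernel density estimates. Maximum likelihood over mixtures goes back to Kiefer and Wolfowitz (1956), and Dicker and Zhao (2016) used it for classification under a Gaussian model. Our rank is a finitary form of Shelah's $\omega$-rank, whose link with the growth of decision trees is due to Bhaskar (2021). The weights in Appendix C are discounted versions of the contextual Shtarkov sums of Liu, Attias and Roy (2024). The chain of small tilts in our lower bound was suggested by stochastic localization (Eldan, 2013).

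Section 2 defines the scenario, Section 3 describes the techniques, and Section 4 states the guarantees. The longer proofs are in the appendices.

## 2 Learning Scenario

The input space $\mathcal X$ is countable. This only avoids questions of measurability, and no bound depends on its size. There are $p$ sources, with marginals $D_1,\dots,D_p$ and a common conditional distribution $D(y|x)$. Let $\Delta$ be the simplex in $\mathbb R^p$, and let $D_z=\sum_k z_kD_k$ for $z\in\Delta$.

We consider the squared loss $(h(x)-y)^2$ and the cross-entropy loss $-\log h(x,y)$. We write $\mathcal L(D,h)$ for the expected loss. A *task* consists of the conditional distribution and of predictors $h_1,\dots,h_p$ whose losses are at most $1$ whenever $D(y|x)>0$. Its accuracy is $\epsilon=\max_k\mathcal L(D_k,h_k)$.

Positive functions $\widehat D_1,\dots,\widehat D_p$ on $\mathcal X$, called *scores*, define the combinations
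$$\widehat h_z=\sum_{k=1}^p\frac{z_k\widehat D_k}{\sum_j z_j\widehat D_j}\,h_k,\qquad z\in\Delta .$$
Scores need not be normalized, since $z$ absorbs constant factors. For $\kappa\ge0$, we measure their quality by
$$\mathcal E_\kappa=\sup_{\text{tasks}}\Big[\min_{z\in\Delta}\max_{\lambda\in\Delta}\mathcal L(D_\lambda,\widehat h_z)-(1+\kappa)\epsilon\Big]\ \ge 0 .$$
Thus $\mathcal E_\kappa\le\delta$ means that every task admits a combination with loss at most $(1+\kappa)\epsilon+\delta$ on all target mixtures. The guarantees of Hoffman et al. and Cortes et al. have the same quantifiers: they assert that a good $z$ exists, and the same estimates serve all tasks.

Source $k$ holds an unlabeled sample $S_k\sim D_k^m$, with $m\ge2$. A *generative technique* is any collection of maps
$$\widehat D_k=\mathcal A_k(S_k,\omega),$$
where $\omega$ is a shared random seed, independent of the samples. The maps may depend on all parameters of the problem, but not on the unknown sources.

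The true *domain classifier* is $Q(k|x)=D_k(x)/\sum_jD_j(x)$. Scores induce the classifier $\widehat Q(k|x)=\widehat D_k(x)/\sum_j\widehat D_j(x)$. The log-loss of a classifier $q$ is
$$R(q)=-\frac1p\sum_k\mathbb E_{D_k}\log q(k|x).$$
The difference $R(q)-R(Q)$ is the mean of $\mathrm{KL}(Q(\cdot|x)\,\|\,q(\cdot|x))$ under $\frac1p\sum_kD_k$.

To treat both losses together, we put
$$\tau=\kappa\ \text{ for the cross-entropy loss},\qquad \tau=\sqrt\kappa\ \text{ for the squared loss}.$$
The letters $c$ and $C$ denote positive universal constants, whose values may change from line to line.

## 3 Generative MSA Solutions

Let $\Phi$ map $\mathcal X$ to a Hilbert space, with $\|\Phi(x)\|\le r$.

### 3.1 Previous Techniques

The version of GMSA analyzed by Cortes et al. takes $\widehat D_k$ to be a kernel density estimate. DMSA takes $\widehat D_k(x)=\mathsf p_{w,b}(k|x)$, where
$$\mathsf p_{w,b}(k|x)\propto\exp(\langle w_k,\Phi(x)\rangle+b_k)$$
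is fitted to the pooled sample. We write conditional Maxent with one weight vector and one intercept per source. The first technique is generative in our sense, and the second is not.

### 3.2 New Hashing Technique

Append a coordinate to $\Phi$ so that $\|\Phi(x)\|=r$ for all $x$. The seed consists of $n=\lceil\frac12\log_2m\rceil$ independent standard Gaussian vectors $G_1,\dots,G_n$. In infinite dimension these are isonormal processes. Let $[x]$ be the cell of points that share with $x$ the signs of all the $\langle G_i,\Phi(\cdot)\rangle$. Source $k$ publishes
$$\widehat D_k(x)=\frac{1+\#\{\text{points of }S_k\text{ in }[x]\}}{m}.$$
This is a table of $O(\sqrt m)$ counts, and evaluating it takes $O(\log m)$ inner products.

### 3.3 New Mixture Technique

The second technique needs no seed. Let $\mathcal F$ be a family of functions $\mathcal X\to[0,1]$ that contains some $f_0\ge1/\Lambda$, and let $0<\theta\le\frac12$. Source $k$ chooses $\widehat D_k$ to maximize the average log-likelihood of $S_k$, up to an additive $\theta$, over
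$$\{(1-\theta)f+\theta f_0: f\in\operatorname{conv}\mathcal F\}.$$

Say that $\mathcal F$ is *$\eta$-closed* under a classifier $q$ if, for every $f\in\mathcal F$, there are $f_k\in\operatorname{conv}\mathcal F$ and $a_k\ge0$ such that
$$q(k|\cdot)\,f\le a_kf_k\quad\text{for all }k,\qquad\sum_ka_k\le e^\eta .$$
Let $\mathfrak R_m(\mathcal F)$ be the largest empirical Rademacher complexity of $\mathcal F$ on $m$ points.

**Proposition 1.** *If $\mathcal F$ is $\eta$-closed under $q$, then, for arbitrary sources,*
$$\mathbb E\,R(\widehat Q)\le R(q)+\eta+3\theta+2\Lambda\,\mathfrak R_m(\mathcal F)/\theta .$$

*Proof.* Let $\xi_k=\sup_{f\in\operatorname{conv}\mathcal F}\mathbb E_{D_k}\log f-\mathbb E_{D_k}\log\widehat D_k$. Mixing with $f_0$ costs at most $-\log(1-\theta)\le2\theta$. The logarithm is $(\Lambda/\theta)$-Lipschitz on the range of the model. Symmetrization and contraction therefore give $\mathbb E\xi_k\le3\theta+2\Lambda\mathfrak R_m(\mathcal F)/\theta$.

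The closure property passes to $\operatorname{conv}\mathcal F$ by averaging. Apply it to $f=\frac1p\sum_j\widehat D_j$. We may assume that $R(q)<\infty$, so that every $a_k$ is positive. Then
$$\mathbb E_{D_k}\log\widehat D_k+\xi_k\ \ge\ \mathbb E_{D_k}\log f_k\ \ge\ \mathbb E_{D_k}\log\big(q(k|\cdot)f\big)-\log a_k .$$
Since $\widehat Q(k|\cdot)=\widehat D_k/(pf)$, averaging over $k$ gives
$$R(\widehat Q)\le R(q)+\frac1p\sum_k\log(pa_k)+\frac1p\sum_k\xi_k.$$
By Jensen's inequality, the middle term is at most $\eta$. ∎

## 4 Learning Guarantees

### 4.1 General Guarantees

We first show that scores are good as soon as they approximate the densities up to a common factor, which may depend on $x$ and be unknown.

**Proposition 2.** *Let $0\le t\le1$. Suppose that there are a function $\psi\ge0$ and measures $\bar D_k$ such that, for all $k$,*
$$e^{-t}D_k\le\bar D_k\le e^tD_k,\qquad\|\psi\widehat D_k-\bar D_k\|_1\le\xi .$$
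*Then $\mathcal E_\kappa\le11\xi$ whenever $\tau\ge e^{2t}-1$.*

*Proof.* Fix a task and $z\in\Delta$. At a point with $D_z(x)>0$, let $q,\bar q,\widehat q\in\Delta$ be proportional to $(z_kD_k(x))_k$, $(z_k\bar D_k(x))_k$ and $(z_k\widehat D_k(x))_k$. Nonnegative vectors $u,v$ satisfy
$$\|u\|_1\Big\|\frac u{\|u\|_1}-\frac v{\|v\|_1}\Big\|_1\le2\|u-v\|_1,$$
where any point of $\Delta$ may stand for $v/\|v\|_1$ if $v=0$. Hence $\mathbb E_{D_z}\|\widehat q-\bar q\|_1\le2e^t\xi$. Also, $e^{-2t}q_k\le\bar q_k\le e^{2t}q_k$.

Let $\ell_k$ be the loss of $h_k$ at $(x,y)$. For any convex loss, the loss of $\widehat h_z$ is at most
$$\sum_k\widehat q_k\ell_k\le e^{2t}\sum_kq_k\ell_k+\|\widehat q-\bar q\|_1.$$
For the squared loss, the Cauchy–Schwarz inequality bounds it by
$$\Big(\sum_k\bar q_k(h_k-y)\Big)^2+2\|\widehat q-\bar q\|_1\le\Big(\sum_{k:q_k>0}\frac{\bar q_k^2}{q_k}\Big)\sum_kq_k\ell_k+2\|\widehat q-\bar q\|_1.$$
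The factor in parentheses equals $1+\sum_kq_k(\bar q_k/q_k-1)^2\le1+(e^{2t}-1)^2$. Since $\mathbb E_{D_z}\sum_kq_k\ell_k=\sum_kz_k\mathcal L(D_k,h_k)\le\epsilon$, in both cases
$$\mathcal L(D_z,\widehat h_z)\le(1+\kappa)\epsilon+11\xi\qquad\text{for all }z .$$

The vector $L(z)=(\mathcal L(D_k,\widehat h_z))_k$ is continuous in $z$. By Brouwer's theorem, some $z$ equals the Euclidean projection of $z+L(z)$ onto $\Delta$. For this $z$, we have $\langle L(z),\lambda\rangle\le\langle L(z),z\rangle$ for all $\lambda\in\Delta$, which proves the claim. ∎

Take $t=0$ and $\psi=\sum_jD_j/\sum_j\widehat D_j$. Pinsker's inequality then gives, for any scores,
$$\mathcal E_0\le16p\sqrt{R(\widehat Q)-R(Q)}.\tag{1}$$

We now state our general lower bound. Let $\mathcal X_{J,K}$ consist of two disjoint copies $U,U'$ of $[K]^J$ and two further points $o_0,o_1$. For $x$ in either copy and $0\le i\le J$, let $V_i(x)$ be the set of strings in that copy that share their first $i$ letters with $x$. The sets $V_i(x)$, $\{o_0\}$ and $\{o_1\}$ are the *nodes* of $\mathcal X_{J,K}$.

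**Theorem 3.** *Let $J\ge1$, $m\ge2$, $0<t\le\frac1{100}$ and $\tau\le ct$. There is a $K$ such that, for every generative technique on $\mathcal X_{J,K}$, some pair of sources satisfies*
$$\mathbb E\,\mathcal E_\kappa\ge(t/J)^C\,m^{-80/J}.$$
*The two sources have the same support. On it, $\log(D_2/D_1)$ is a constant plus a linear combination of at most eight indicators of nodes, with coefficients at most $28t$ in absolute value.*

The proof is in Appendix A. It builds a chain of distributions, each a small tilt of the previous one, together with two test points. The ratio of the probabilities of the test points grows by $e^t$ at every step, so a good score ratio must grow too. However, the two ends of the chain produce almost the same samples. A technique that sees one sample at a time must therefore rank the points incorrectly at some step.

### 4.2 Conditional Maxent

Call the sources *$B$-Maxent* if
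$$D_k(x)=\exp(\langle w_k,\Phi(x)\rangle+b_k)\,D_0(x),\qquad\|w_k\|\le B,$$
for some distribution $D_0$. This says exactly that $Q=\mathsf p_{w,b}$. Nothing is assumed about $D_0$.

**Theorem 4.** *Let $0<\tau\le c\min(1,Br)$ and $\rho=\tau^2/(B^2r^2)$.*

*(i) For every $\Phi$ and all $B$-Maxent sources, the hashing technique satisfies*
$$\mathbb E\,\mathcal E_\kappa\le Cp^2\,m^{-c\rho}.$$
*The same holds if $D_k=\exp(F_k(W_k\Phi))D_0$, where $F_k$ is $1$-Lipschitz and $W_k$ is a linear map to a Euclidean space with Frobenius norm at most $B$.*

*(ii) For every $m\ge2$, there are a finite $\mathcal X$ and a map $\Phi$ such that every generative technique satisfies*
$$\mathbb E\,\mathcal E_\kappa\ge(\tau\rho)^C\,m^{-C\rho}$$
*for some pair of $B$-Maxent sources.*

The proof is in Appendix B. The next result removes both the shared seed and the assumption on the sources.

**Theorem 5.** *Let $\sigma^2=4r^2/\log m$. Use the mixture technique with $\theta=\frac12m^{-1/8}$ and with the functions $f_\mu(x)=\exp(-\|\Phi(x)-\mu\|^2/2\sigma^2)$, $\|\mu\|\le r$. For arbitrary sources and any $p$,*
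$$\mathbb E\,R(\widehat Q)\le\inf_{w,b}\Big[R(\mathsf p_{w,b})+\frac{8r^2\max_k\|w_k\|^2}{\log m}\Big]+Cm^{-1/8}.$$

*Proof.* Fix $w,b$, and let $B=\max_k\|w_k\|$. View $q_k=\mathsf p_{w,b}(k|\cdot)$ as a function of the feature vector $u$. Its logarithm is concave, and its gradient $v_k$ at $\mu$ has norm at most $2B$. Thus $q_k(u)\le q_k(\mu)e^{\langle v_k,u-\mu\rangle}$. Completing the square gives
$$q_k(u)\,e^{-\|u-\mu\|^2/2\sigma^2}\le q_k(\mu)\,e^{2\sigma^2B^2}\,e^{-\|u-\mu-\sigma^2v_k\|^2/2\sigma^2}.$$
For $\|u\|\le r$, projecting the new center onto the ball of radius $r$ only increases the right side. Since $\sum_kq_k(\mu)=1$, the family is $2\sigma^2B^2$-closed under $\mathsf p_{w,b}$.

The function centered at $0$ is at least $m^{-1/8}$. Contraction gives $\mathfrak R_m\le3r^2/(2\sigma^2\sqrt m)$. Proposition 1 completes the proof. ∎

### 4.3 Binary Features

Let $\mathcal C$ be any family of subsets of $\mathcal X$ that is closed under complement. Call the sources *$d$-sparse* if $D_k=F_k(1_{Z_1},\dots,1_{Z_d})D_0$ for some $Z_1,\dots,Z_d\in\mathcal C$, some functions $F_k\ge0$ and some distribution $D_0$.

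A *$(K,0)$-tree* is a point of $\mathcal X$. A *$(K,J+1)$-tree* is a sequence of $K$ children, each a $(K,J)$-tree, together with $Z_1,\dots,Z_K\in\mathcal C$. The set $Z_i$ must contain all points of child $i$ and no point of a later child. The *rank* of $\mathcal C$ is the supremum of the $J$ such that $(K,J)$-trees exist for every $K$. For example, finite families have rank $0$, and the features $\{x_i=a\}$ on $\mathbb N^J$, with their complements, have rank $J$.

**Theorem 6.** *Let $\mathcal C$ have rank $J$, with $2\le J<\infty$. Let $d\ge16J$ and $0\le\kappa\le c$. There are constants $c',C'>0$, depending only on $\mathcal C$ and $d$, with the following properties.*

*(i) A deterministic generative technique satisfies $\mathbb E\,\mathcal E_\kappa\le C'p\,m^{-1/(4J+20)}$ for all $d$-sparse sources.*

*(ii) Every generative technique satisfies $\mathbb E\,\mathcal E_\kappa\ge c'\,m^{-80/(J-1)}$ for some pair of $d$-sparse sources.*

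The proof is in Appendix C.

### 4.4 Comparison of Generative and Discriminative Guarantees

For $B$-Maxent sources, normalization forces $|b_k|\le Br$. Let DMSA minimize the pooled log-loss subject to $\|w_k\|\le B$ and $|b_k|\le Br$. This loss is $\sqrt2$-Lipschitz in the vector of logits.

Maurer's (2016) inequality states that, for $L$-Lipschitz maps $\varphi_i:\mathbb R^p\to\mathbb R$ and independent random signs,
$$\mathbb E\sup_f\sum_i\sigma_i\varphi_i(f(x_i))\le\sqrt2L\,\mathbb E\sup_f\sum_{i,k}\sigma_{ik}f_k(x_i).$$
With symmetrization, it gives $\mathbb ER(\widehat Q)-R(Q)\le8pBr/\sqrt m$. By (1), DMSA satisfies
$$\mathbb E\,\mathcal E_0\le Cp^{3/2}\sqrt{Br}\,m^{-1/4}.$$

For two sources, the sample sizes needed for $\mathbb E\,\mathcal E_\kappa\le\delta$ therefore compare as follows.

| Guarantee | Best generative technique | DMSA |
|---|---|---|
| $(1+\kappa)\epsilon+\delta$, cross-entropy loss | $(1/\delta)^{\Theta(B^2r^2/\kappa^2)}$ | $O(B^2r^2/\delta^4)$ |
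| $(1+\kappa)\epsilon+\delta$, squared loss | $(1/\delta)^{\Theta(B^2r^2/\kappa)}$ | $O(B^2r^2/\delta^4)$ |
| $\epsilon+\delta$, either loss, $Br$ fixed | $\exp(\delta^{-\Theta(1)})$ | $O(1/\delta^4)$ |

The first two rows follow from Theorem 4 once $\delta$ is below a fixed power of $\tau\rho$. For the third, use $\mathcal E_\kappa\le\mathcal E_0\le\mathcal E_\kappa+\kappa$. Take $\rho=1/\log m$ in the lower bound and $\kappa=\delta/2$ in the upper bound.

## 5 Conclusion

Separately trained scores suffice for MSA under conditional Maxent, even when no source density can be estimated. Their cost is a sample size whose exponent grows with $B^2r^2$ and with the required precision. No choice of generative model avoids this cost, which establishes the advantage of the discriminative technique.

We have not optimized the constants in the exponents. The lower bound of Theorem 4 uses a feature dimension that grows with $m$. Both lower bounds use the requirement that the scores serve every task, since the hard task depends on the scores. The optimal rate for a single task fixed in advance is not determined here.

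## Appendix A. Proof of Theorem 3

We first show that no choice of $z$ repairs an incorrect ranking.

**Lemma 7.** *Let $t\le\frac1{100}$. Let two sources $P,P'$ have a common support, on which $|\log(P'/P)|\le55t$. Let $A,A',O_+,O_-$ be disjoint subsets of the support, each of $P$-mass at least $\beta$, such that for some constant $\lambda$*
$$P'/P=\lambda\text{ on }A,\quad P'/P=\lambda e^{-t}\text{ on }A',\quad P'/P\ge e^t\text{ on }O_+,\quad P'/P\le e^{-t}\text{ on }O_- .$$
*If their scores satisfy $\sup_A\widehat P'/\widehat P\le\inf_{A'}\widehat P'/\widehat P$, then $\mathcal E_\kappa\ge c\beta t^3$ whenever $\tau\le ct$.*

*Proof.* Let the label be constant. For each $l\le t/3$, there are two predictions with losses $l$ and $(1+\gamma)l$ whose mixture, with weight $v$ on the worse one, has loss at least $l(1+\gamma v-\iota)$:

- For the squared loss, use the errors $\sqrt l$ and $(1+t/3)\sqrt l$. Then $\gamma=2t/3+t^2/9$ and $\iota=t^2/36$. Put $t_*=t^2$.
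- For the cross-entropy loss, give the label probabilities $e^{-l}$ and $e^{-2l}$. By Hoeffding's lemma, we can take $\gamma=1$ and $\iota=t/24$. Put $t_*=t$.

In both cases, $\gamma t/4-3\iota\ge t_*/12$.

Let $\alpha=c_0\beta t$, with $c_0$ a small constant. We define the predictors $h$ of $P$ and $h'$ of $P'$ using these pairs. On $A$, take $l=\alpha/P(A)$, with $h$ the worse prediction. On $A'$, take $l=\alpha e^{t/2}/P(A')$, with $h'$ the worse prediction. Elsewhere, both have loss zero for now. Then
$$\mathcal L(P,h)=\alpha(1+\gamma+e^{t/2}),\qquad\mathcal L(P',h')=\lambda\alpha\big(1+e^{-t/2}(1+\gamma)\big).$$
These differ by $O(t\alpha)$. We make them equal by giving both predictors the same prediction on one set $O\in\{O_+,O_-\}$, with loss at most $C\alpha/P(O)\le1$. Their common value is $\epsilon\le C\alpha$.

For any $z$, there is a $v\in[0,1]$ such that the weight of $h'$ is at most $v$ on $A$ and at least $v$ on $A'$. Hence
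$$\begin{aligned}\mathcal L(P,\widehat h_z)-\epsilon&\ge\alpha\big[\gamma v(e^{t/2}-1)-3\iota\big],\\ \mathcal L(P',\widehat h_z)-\epsilon&\ge\lambda e^{-t/2}\alpha\big[\gamma(1-v)(e^{t/2}-1)-3\iota\big].\end{aligned}$$
One of the brackets is at least $t_*/12$, and $\lambda e^{-t/2}\ge\frac12$. So $\mathcal E_\kappa\ge\alpha t_*/24-C\kappa\alpha$, which proves the lemma. ∎

**Parameters.** Let $C_0$ be a large constant. Let $K$ be the least fourth power that is at least $\max\{J,16,(4C_0m^2/t)^{8/J}\}$. Put
$$H=J\log K,\qquad n_1=K^{J/2},\qquad n_2=K^{J/4}.$$
Decrease $t$ by a factor of at most two so that $T=H/(4t)$ is an even integer. Using $e^{H/8}\ge H/8$, we obtain
$$n_2\ge C_0Tm^2,\qquad K\le CJt^{-8}m^{16/J},\qquad T\le JK/t.\tag{2}$$

**The chain.** For $s\in[0,2H]$ and $1\le i\le J$, let
$$a_i(s)=\min\{2\log K,\ (s-2(i-1)\log K)_+\}.$$
These numbers sum to $s$. For $x,y$ in the same copy of $[K]^J$, let
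$$\phi_{s,x}(y)=\exp\Big(-\sum_ia_i(s)\,1[y\notin V_i(x)]\Big).$$
For uniformly random $y$,
$$\mathbb E\,\phi_{s,x}(y)\le\prod_i\Big(\frac1K+\Big(1-\frac1K\Big)e^{-a_i(s)}\Big)\le\Big(1+\frac1K\Big)^Je^{-s/2}\le e\cdot e^{-s/2}.\tag{3}$$
For the second inequality, multiply the $i$th factor by $e^{a_i/2}$. The result is convex in $a_i$, and it is at most $1+1/K$ at both ends of $[0,2\log K]$.

Draw the test points $x\in U$ and $x'\in U'$ uniformly and independently. For $b=1,2$, let $\Gamma_b$ be a list of $n_b$ points of $U$. It has $x$ at a uniformly random position, and its other entries are independent and uniform.

We use $b=1$ for $0\le j\le T/2$ and $b=2$ for $T/2\le j\le T$. Define
$$s_j=16t\min(j,T-j),\qquad u_j=\min(0,\ s_j/2-\log n_b),$$
$$u'_j=u_j-jt,\qquad s'_j=2(u'_j+H).$$
At $j=T/2$ we have $s_j=2H$, and both values of $b$ give $u_j=0$. Also, $u'_0=u'_T=-H/2$ and $s'_j\in[H/2,2H]$. Writing $\delta_y$ for the point mass at $y$, let $P_j^b$ be the normalization of
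$$\mu_j^b=e^{u_j}\sum_{y\in\Gamma_b}\phi_{s_j,x}(y)\delta_y+e^{u'_j}\sum_{y\in U'}\phi_{s'_j,x'}(y)\delta_y+e^{28t}\delta_{o_{j\bmod2}}+\delta_{o_{(j+1)\bmod2}}.$$
The total mass of $\mu_j^b$ is at least $2$. By (3), its expectation is at most $(1+e)+e+(e+1)<11$.

*Step $j$*, for $1\le j\le T$, is the pair $P=P_{j-1}^b$, $P'=P_j^b$, where $b=1$ exactly when $j\le T/2$. The distribution with even index plays the role of source 1.

**Properties of a step.** From $j-1$ to $j$, the numbers $s,u,u',s'$ change by at most $16t,8t,9t,18t$ respectively. At most two of the $a_i$ change in each copy. So $\log(\mu_j^b/\mu_{j-1}^b)$ is a combination of three node indicators for $U$, three for $U'$, and those of $o_0$ and $o_1$. All coefficients are at most $28t$ in absolute value, as the theorem requires.

This log-ratio is at most $27t$ in absolute value on $U\cup U'$, and the total mass of $\{o_0,o_1\}$ is fixed. The normalizing constant therefore changes by a factor between $e^{-27t}$ and $e^{27t}$. It follows that $|\log(P'/P)|\le55t$ and that the points $o_0,o_1$ supply the sets $O_\pm$ of Lemma 7.

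Let $i$ be the largest index with $a_i(\max(s_{j-1},s_j))>0$, and define $i'$ in the same way from $s'$. Put $V=V_i(x)$ and $V'=V_{i'}(x')$. On these sets, the functions $\phi$ at both ends of the step equal $1$. Thus $P'/P$ is a constant $\lambda$ on $V$, and it equals $\lambda e^{-t}$ on $V'$.

The number $N$ of entries of $\Gamma_b$ in $V$ has law $1+\mathrm{Bin}(n_b-1,K^{-i})$. Hence $\mathbb E[1/N]\le\min(1,K^i/n_b)$. The choice of $i$ gives $e^{s_{j-1}/2}\ge K^{i-1}/2$, and so $e^{u_{j-1}}\ge\min(1,K^i/n_b)/(2K)$. Likewise, $e^{s'_{j-1}/2}\ge K^{i'-1}/2$. Therefore
$$\mathbb E\big[1/\mu_{j-1}^b(V)\big]\le2K,\qquad\mu_{j-1}^b(V')=e^{s'_{j-1}/2}K^{-i'}\ge\frac1{2K}.\tag{4}$$

The triple $I=(\Gamma_b,V,V')$ determines $P$ and $P'$. Given $I$, the points $x$ and $x'$ are independent, with laws $P(\cdot|V)$ and $P(\cdot|V')$. Indeed, $x$ is then a uniformly chosen entry of $\Gamma_b$ among those in $V$, and $x'$ is uniform on $V'$.

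**Closing the chain.** Given $x,x',\Gamma_1,\Gamma_2$, draw independent samples $S^j$ of size $m$. Use $P_j^1$ for $0\le j\le T/2$ and $P_j^2$ for $T/2<j<T$. Set $S^T=S^0$.

Let $\widehat P_j$ be the score computed from $S^j$ with the common seed, by $\mathcal A_1$ for even $j$ and by $\mathcal A_2$ for odd $j$. The ratios $F_j=\widehat P_j(x)/\widehat P_j(x')$ satisfy $F_T=F_0$. Hence some fixed $j$ satisfies
$$\Pr[F_j\le F_{j-1}]\ge1/T.$$

In two steps, one sample comes from the wrong list. We show that drawing it from the right list changes the law of $(x,x',S^{j-1},S^j)$ by at most $Cm^2/n_2$ in total variation.

- *Step $T/2+1$.* The measures $\mu^1_{T/2}$ and $\mu^2_{T/2}$ differ only through the list entries other than the planted copy of $x$. By (3), these have expected mass at most $e\,n_be^{-H}\le e/n_1$ in each list. The expected distance between the sample laws is therefore at most $Cm/n_1$.

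- *Step $T$.* The measures $\mu_0^1$ and $\mu_T^2$ agree outside $U$. On $U$, each is the uniform probability measure on its list. A sample from either one reads distinct positions, none of them the planted one, except with probability at most $m^2/n_2$. In that case its points in $U$ are independent and uniform.

  For $\Gamma_1$, these points are also independent of $S^{T-1}$. For $\Gamma_2$, we obtain this independence by redrawing the entries that were read before generating $S^{T-1}$. Each entry has weight at most $2/n_2$ in $\mu_{T-1}^2$, so the redrawing changes the law of $S^{T-1}$ by at most $Cm^2/n_2$. Both versions are thus within $Cm^2/n_2$ of the same law.

By (2), with $C_0$ large enough, we conclude that $\Pr[F_j\le F_{j-1}]\ge1/(2T)$ when the two samples are drawn from the sources $P,P'$ of step $j$.

**From misranked points to misranked sets.** Let $g=\widehat P_j/\widehat P_{j-1}$. The event $F_j\le F_{j-1}$ says that $g(x)\le g(x')$. Let $\zeta$ be its probability given $I$, the samples and the seed. Under this conditioning, $x$ and $x'$ still have laws $P(\cdot|V)$ and $P(\cdot|V')$. Since $\mathbb E\zeta\ge1/(2T)$, we have $\zeta\ge1/(4T)$ with probability at least $1/(4T)$.

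On this event, let $v$ be the least value with $P(g\le v\mid V)\ge\zeta/2$. Since
$$\zeta\le P(g<v\mid V)+P(g\ge v\mid V'),$$
we also have $P(g\ge v\mid V')\ge\zeta/2$. Within the support of $P$, let $A=V\cap\{g\le v\}$ and $A'=V'\cap\{g\ge v\}$.

By Markov's inequality and (4), the total mass of $\mu_{j-1}^b$ is at most $176T$ and $\mu_{j-1}^b(V)\ge1/(32KT)$, except with probability at most $1/(8T)$. So, with probability at least $1/(8T)$, Lemma 7 applies with $\beta=c/(KT^3)$. Using (2),
$$\mathbb E\,\mathcal E_\kappa\ge\frac{ct^3}{KT^4}\ge(t/J)^Cm^{-80/J}.$$
Some value of $I$ attains at least this average, and it fixes the two sources. ∎

## Appendix B. Proof of Theorem 4

**Upper bound.** The linear case is the one in which $W_k$ has a single row and $F_k(u)=u+b_k$. We therefore treat $D_k=e^{g_k}D_0$ with $g_k=F_k(W_k\Phi)$. Let $t=\tau/8$.

For a row $w$ of $W_k$, define
$$\widetilde w(x)=\frac{r\sqrt{\pi/2}}{n}\sum_{i=1}^n\operatorname{sgn}\big(\langle G_i,\Phi(x)\rangle\big)\,\langle G_i,w\rangle .$$
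This depends on $x$ only through $[x]$. Each summand has the law of $a|N|+a'N'$, where $N,N'$ are independent standard Gaussians, $a=\langle w,\Phi(x)\rangle/r$ and $a^2+a'^2=\|w\|^2$. This is a $\|w\|$-Lipschitz function of $(N,N')$, with mean $a\sqrt{2/\pi}$.

By Gaussian concentration, the error $e_w=\widetilde w(x)-\langle w,\Phi(x)\rangle$ is centered and sub-Gaussian with variance proxy $v_w=\pi r^2\|w\|^2/(2n)$. In particular, $\mathbb E\exp(e_w^2/4v_w)\le\sqrt2$. Jensen's inequality over the nonzero rows, with weights proportional to $\|w\|^2$, gives
$$\mathbb E\exp\Big(\frac{n\sum_we_w^2}{2\pi B^2r^2}\Big)\le\sqrt2 .$$

Let $Y$ be the set of points at which $\sum_we_w^2\le t^2$ for every $k$. Since $n\ge\frac12\log m$, each $x$ satisfies
$$\Pr[x\notin Y]\le\sqrt2\,p\,m^{-\rho/(256\pi)}.$$
Every $g_k$ varies by at most $2t$ on each set $[x]\cap Y$.

For $x\in Y$ with $D_0(x)>0$, put
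$$\psi(x)=\frac{D_0(x)}{D_0([x]\cap Y)},\qquad\bar D_k(x)=\psi(x)\,D_k([x]\cap Y).$$
Elsewhere, put $\psi=0$ and $\bar D_k=D_k$. Then $e^{-2t}D_k\le\bar D_k\le e^{2t}D_k$. Writing $\widehat D_k(Z)$ for the value of the score on a cell $Z$, we also have
$$\|\psi\widehat D_k-\bar D_k\|_1\le\sum_{\text{cells }Z}|\widehat D_k(Z)-D_k(Z)|+2D_k(\mathcal X\setminus Y).$$
The sum over cells has expectation at most $\sqrt{2^n/m}+2^n/m\le Cm^{-1/4}$. Since $e^{4t}-1\le\tau$, Proposition 2 applies with $2t$ in place of $t$. Bounding the maximum over $k$ by a sum, and using $\rho\le1$, proves (i).

**Lower bound.** Take $t=C\tau$, with $C$ large enough for Theorem 3, and let
$$J=\lfloor(Br/80t)^2\rfloor-1.$$
The assumption on $\tau$ ensures that $t\le\frac1{100}$, $J\ge1$ and $c/\rho\le J\le C/\rho$.

On $\mathcal X_{J,K}$, let $\Phi$ be the vector of all node indicators, multiplied by $r/\sqrt{J+1}$. Each point lies in at most $J+1$ nodes, so $\|\Phi\|\le r$. The sources of Theorem 3 are $B$-Maxent, with $D_0=D_1$, $w_1=0$ and
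$$\|w_2\|\le28\sqrt8\,t\sqrt{J+1}/r\le B.$$
Theorem 3 now gives (ii). ∎

## Appendix C. Proof of Theorem 6

**Upper bound.** For $A\subseteq\mathcal X$, let $N_T(A)$ be the largest number of nonempty leaves in a decision tree of depth $T$ on $A$, with queries from $\mathcal C$. We first show that $N_T(\mathcal X)\le C'(T+1)^J$.

Fix $K$ such that no $(K,J+1)$-tree exists. The *level* of a nonempty set is the largest $i$ for which it contains a $(K,i)$-tree. In a decision tree on a set of level $i$, the nodes of level $i$ form a subtree. No path of this subtree passes through $K$ branchings, since the side branches would give a $(K,i+1)$-tree. The subtree therefore has at most $2^{K-1}$ nodes at each depth. At most $2^KT$ subtrees of lower level hang from it. Induction on $i$ gives
$$N_T(A)\le2^{K(i+1)}(T+1)^i,$$
as claimed. In particular, $\mathcal C$ has finite VC dimension, because shattering $2^T$ points would give $N_T(\mathcal X)=2^T$.

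Let $W(A)=\sum_{T\ge0}e^{-\theta T}N_T(A)$. For $Z\in\mathcal C$, we have $N_T(A\cap Z)+N_T(A\setminus Z)\le N_{T+1}(A)$. Hence
$$W(A\cap Z)+W(A\setminus Z)\le e^\theta W(A),\qquad W(\mathcal X)\le C'\theta^{-J-1}.$$
Also, $W(A)\ge1$ for nonempty $A$. Let $\mathcal F$ consist of the functions
$$f_{A,n}=e^{-\theta n}\,1_A/W(A),$$
where $A$ is a nonempty intersection of $n\ge0$ members of $\mathcal C$. The case $n=0$ allows $\Lambda=W(\mathcal X)$.

For $d$-sparse sources, $Q$ can be taken to be a function of $d$ features. These features split $A$ into nonempty sets $A_v$, on which $Q(k|\cdot)$ is a constant $Q_{kv}$. Thus
$$Q(k|\cdot)f_{A,n}=\sum_vQ_{kv}\,e^{\theta d}\,\frac{W(A_v)}{W(A)}\,f_{A_v,n+d}.$$
The coefficients, summed over $k$ and $v$, total at most $e^{2\theta d}$. So $\mathcal F$ is $2\theta d$-closed under $Q$.

Intersections of $n$ features have VC dimension at most $C'(n+1)\log(n+2)$. The standard Rademacher bound for VC classes gives
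$$\mathfrak R_m(\mathcal F)\le\frac{C'}{\sqrt m}\sum_{n\ge0}(n+1)e^{-\theta n}\le\frac{C'}{\theta^2\sqrt m}.$$
By Proposition 1,
$$\mathbb ER(\widehat Q)-R(Q)\le C'\big(\theta+\theta^{-J-4}m^{-1/2}\big).$$
Take $\theta=\frac12m^{-1/(2J+10)}$ and apply (1). This proves (i).

**Lower bound.** We claim that, for all $K$ and $i$, there is a $K'$ such that every $(K',i)$-tree contains a $(K,i)$-tree in which each node is cut out of its parent by at most two features.

We argue by induction on $i$, the case $i=0$ being trivial. Let $K_1$ work for $i-1$. By Ramsey's theorem, choose $L$ so that every two-coloring of the pairs of $[L]$ has a homogeneous set of size $K$. Take $K'=2^LK_1$ and keep the first $L$ children of the root, with their features $Z_1,\dots,Z_L$.

Color each point by its pattern on these features. Apply the pigeonhole principle from the leaves upward. Each child then contains a $(K_1,i-1)$-tree of a single color, and we replace the child by that tree. Now $1_{Z_a}$ is constant on each child. It equals $1$ on child $a$ and $0$ on later children.

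By the choice of $L$, we can keep and renumber $K$ children so that the value of $1_{Z_a}$ on child $a'<a$ is the same for all such pairs. Whether that value is $0$ or $1$, child $a$ is cut out by $Z_a\setminus Z_{a-1}$, with $Z_0=\emptyset$. Applying the induction hypothesis inside each child proves the claim.

Now take $t=\frac1{100}$, and let $K\ge16$ be given by Theorem 3 for depth $J-1$. Since $\mathcal C$ has rank $J$, there is a $(K,J)$-tree as in the claim. Use two children of its root as $U$ and $U'$. Use one point from each of two other children as $o_0$ and $o_1$.

This embeds $\mathcal X_{J-1,K}$ in $\mathcal X$, with each node determined by at most $2J$ features. Eight nodes are determined by at most $16J\le d$ features, so the sources of Theorem 3 are $d$-sparse. That theorem gives (ii). ∎
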